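# Bayesian Additive Regression Trees Become Tractable at $n^2/\log n$ Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many trees make posterior sampling tractable for Bayesian Additive Regression Trees (BART) with the standard tree prior and a fixed noise variance. With $m$ trees and $n$ bounded observations, Bayesian backfitting mixes on every dataset in time $\exp(O(n^2/m))$, up to a polynomial factor. This exponent is attained for all $m\ge n$. Under the Gap Exponential Time Hypothesis, no algorithm improves it by more than a constant factor, even if only the fitted values are required. Thus, the worst-case computational threshold is $m\asymp n^2/\log n$, and the classic sampler achieves it.

## 1 Introduction

BART (Chipman et al., 2010) is a widely used Bayesian regression method, particularly in causal inference (Hill et al., 2020). It models the regression function as a sum of $m$ random decision trees and explores the posterior by *Bayesian backfitting*, a Markov chain that updates one tree at a time. Posteriors of this type have strong statistical guarantees (Ročková & van der Pas, 2020), but these apply to the output only if the chain converges.

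The convergence time has remained an open question. A single tree can mix exponentially slowly (Ronen et al., 2022; Kim & Ročková, 2023). Adding trees helps in experiments, and Tan et al. (2024) prove that it helps a modified chain on additive data, provided $m$ is at least twice the number of all possible tree structures. This leaves open how many trees the usual chain needs to mix in polynomial time, and whether another algorithm could do with fewer.

We answer both questions in the worst case over datasets. First, we bound the mixing time by a polynomial times $\exp(Cn^2/m)$ (Theorem 3.6). Then we construct datasets on which it is at least $\exp(c\min\{m,n^2/m\})$ (Theorem 4.3). Finally, we extend this lower bound to all algorithms under Gap-ETH, and we show that sampling is NP-hard for $n^{\varepsilon}\le m\le n^{2-\varepsilon}$ (Theorem 4.4).

The upper bound needs no assumption on the design, the regression function or the depth of the trees. It covers the deterministic sweep and the conditioning on leaf values used in practice. Like Tan et al. (2024), we fix the noise variance and make the proposal lazy.

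## 2 Background

A dataset consists of $n\ge2$ points $x_i\in\mathbb R^d$ with labels $|y_i|\le1$. The hyperparameters $\alpha\in(0,1)$, $\beta>1$ and $\sigma,\tau>0$ are fixed rational numbers. Positive constants $c,C$ depend only on them unless stated otherwise.

### 2.1 Bayesian additive regression trees

The tree prior $\pi$ of Chipman et al. (1998) is generated from the root. A node whose data points all have the same feature vector is a leaf. Any other node of depth $i$ is split with probability $\alpha_i=\alpha(1+i)^{-\beta}$. The splitting feature is uniform among those that are not constant on the node. The threshold is uniform among that feature's values in the node, excluding the largest. Points at or below the threshold go left. The support $\mathcal T$ of $\pi$ is finite, and each tree has at most $n$ leaves. The default choice is $\alpha=0.95$, $\beta=2$.

Let $\phi_t(x)$ be the indicator vector of the leaf of $t$ containing $x$. The model is
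$$
f(x)=\frac{\tau}{\sqrt m}\sum_{j=1}^m\langle\theta_j,\phi_{T_j}(x)\rangle,\qquad T_j\sim\pi,\qquad\theta_j\sim\mathcal N(0,I),\qquad y_i\sim\mathcal N(f(x_i),\sigma^2),
$$
with all draws independent. We denote the posterior of $(T,\theta)$ by $\nu$ and its marginal on ensembles $T\in\mathcal T^m$ by $\mu$.

### 2.2 Bayesian backfitting

The proposal $q$ leaves a tree unchanged with probability $1/2$. Otherwise, it uses the standard moves with fixed probabilities:

- *grow* splits a uniformly chosen leaf by a rule drawn from the prior;
- *prune* merges a uniformly chosen pair of sibling leaves;
- *change* redraws one rule;
- *swap* exchanges the rules of a parent and its child, or of both children if their rules coincide.

Grow and prune must have positive probability. Proposals outside $\mathcal T$ are rejected.

> **Algorithm 1** Backfitting$(T^0)$
>
> **initialize** $T=T^0$ and draw $\theta$ from the Gaussian law $\nu(\cdot\mid T^0)$
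>
> **in each sweep, for** $j=1,\dots,m$:
> 1. propose $t\sim q(T_j,\cdot)$;
> 2. accept or reject $t$ by the Metropolis–Hastings rule for $\nu(T_j\mid T_{-j},\theta_{-j})$;
> 3. draw $\theta_j\sim\nu(\cdot\mid T,\theta_{-j})$.

The mixing time $t_{\rm mix}$ is the least number of sweeps after which, for every $T^0$, the law of $(T,\theta)$ is within total variation distance $1/4$ of $\nu$.

### 2.3 Complexity of sampling

Different ensembles can represent the same function, so a lower bound for tree structures need not affect predictions (Tan et al., 2024). We therefore only ask for fitted values. A *sampler* is a randomized algorithm that, on every dataset, outputs $\hat f\in\mathbb Q^n$ which can be coupled with a posterior draw $f$ so that
$$
\mathbb P\big(\max_i|\hat f_i-f(x_i)|\le1/n\big)\ge3/4 .
$$
Algorithm 1 gives a sampler. Its transition probabilities are locally Lipschitz in the leaf values, so storing these with polynomially many bits has a negligible effect.

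In *Gap-3SAT*$(\varepsilon_0,L)$, we are given $N$ clauses of at most three variables each, and every variable occurs fewer than $L$ times, where $L\ge4$. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\varepsilon_0N$ clauses. This is NP-hard for some constants $\varepsilon_0,L$ (Arora et al., 1998; Papadimitriou & Yannakakis, 1991).

The randomized *Gap Exponential Time Hypothesis* (Gap-ETH) states that, for some $\varepsilon_0,L$ and $\delta_0>0$, no bounded-error randomized algorithm solves this problem in time $O(2^{\delta_0N})$ (Dinur, 2016; Manurangsi & Raghavendra, 2017). Bounded occurrence loses no generality, since the standard degree reduction has linear size.

## 3 Mixing of Bayesian backfitting

### 3.1 Preliminaries

Put $b=y/\sigma$ and $\lambda=\tau^2/\sigma^2$. Let $A_t$ be the matrix with rows $\sqrt{\lambda/m}\,\phi_t(x_i)^\top$, and let $\Sigma_t=A_tA_t^\top$ be the kernel matrix of the tree $t$. All these matrices have the same trace $\kappa=\lambda n/m$. For a list of trees $T$, let $A_T$ be the concatenation of the $A_{T_j}$ and $\Sigma_T=\sum_j\Sigma_{T_j}$. Define
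$$
\ell(\Sigma,z)=\det(I+\Sigma)^{-1/2}\exp\big(-\tfrac12z^\top(I+\Sigma)^{-1}z\big).
$$
We use the standard identities
$$
\ell(AA^\top,z)=\mathbb E_{\theta\sim\mathcal N(0,I)}\,e^{-\|z-A\theta\|^2/2},\qquad
z^\top(I+AA^\top)^{-1}z=\min_\theta\big(\|z-A\theta\|^2+\|\theta\|^2\big).\tag{1}
$$
In particular, $\mu(T)=\pi(T)\ell(\Sigma_T,b)/\mathcal Z$, where $\pi(T)=\prod_j\pi(T_j)$. Our upper bound is governed by
$$
\Gamma=\kappa\|b\|^2+m\kappa^2+\kappa\le Cn^2/m .
$$

### 3.2 Distribution of trees

We compare $\mu$ with an ensemble of independent trees.

**Definition 3.1.** A distribution $\bar\pi$ on $\mathcal T$ is *self-consistent* if
$$
\bar\pi(t)\propto\pi(t)\exp\big(\tfrac12\bar r^\top\Sigma_t\bar r-\tfrac12\operatorname{tr}(\bar G\Sigma_t)\big),
$$
where $\bar\Sigma=m\sum_t\bar\pi(t)\Sigma_t$, $\bar G=(I+\bar\Sigma)^{-1}$ and $\bar r=\bar Gb$.

Such a distribution exists by Brouwer's theorem, and we fix one. The vector $\bar r$ is the residual of kernel ridge regression with kernel $\bar\Sigma$, and $\bar\pi$ is a softmax over the scores of trees on this residual. Ustimenko et al. (2023) average tree kernels over a residual-dependent softmax to analyze gradient boosting. Here the score also contains a complexity penalty.

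For $\Sigma\succeq0$, define
$$
B(\Sigma)=\tfrac12\bar r^\top(\Sigma-\bar\Sigma)(I+\Sigma)^{-1}(\Sigma-\bar\Sigma)\bar r,\qquad
D(\Sigma)=\tfrac12\operatorname{tr}\big(\bar G(\Sigma-\bar\Sigma)\big)-\tfrac12\log\frac{\det(I+\Sigma)}{\det(I+\bar\Sigma)} .
$$
We abbreviate $B(T)=B(\Sigma_T)$ and $D(T)=D(\Sigma_T)$.

**Lemma 3.2.** *For a normalizing constant $\bar{\mathcal Z}$,*
$$
\mu(T)=\bar{\mathcal Z}^{-1}e^{D(T)-B(T)}\prod_j\bar\pi(T_j).
$$
*Moreover, $\bar\pi\le e^{\Gamma/2}\pi$, and $D$ is convex and nonnegative with $D(\bar\Sigma)=0$.*

### 3.3 Paths between ensembles

The functions $B$ and $D$ can be much larger than $\Gamma$. We therefore control only their changes along random paths.

Draw independent trees $Y_j\sim\bar\pi$ and independent times $V_j$ uniform on $[0,1]$. The path from $T$ is $(Z(v))_{0\le v\le1}$, where $Z_j(v)=Y_j$ if $V_j\le v$ and $Z_j(v)=T_j$ otherwise. Since $B$ and $D$ enter the density with opposite signs, we control $B$ forward in time and $D$ backward in time.

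**Lemma 3.3.** (Forward bound) *For every $T$, with probability at least $3/4$,*
$$
B(Z(v))\le B(T)+1024\,\Gamma\quad\text{for all }v\in[0,1].
$$

**Lemma 3.4.** (Backward bound) *Fix an ensemble $Z$, an index $j$ and $v\in[0,1]$. Obtain $T$ from $Z$ by redrawing each tree other than the $j$-th from $\bar\pi$, independently with probability $v$. Then $\mathbb Ee^{D(T)}\le e^{D(Z)+\Gamma}$.*

For a list $R$ of $m-1$ trees, let $(R,t)_j$ be the ensemble with $t$ inserted at position $j$. Put $\omega(R)=\pi(R)\ell(\Sigma_R,b)/\mathcal Z$ and
$$
\mathcal V(F)=\sum_{j=1}^m\sum_R\omega(R)\operatorname{Var}_{t\sim\pi}F((R,t)_j).
$$
Together, the two bounds control the posterior variance by single-tree variances under the prior.

**Lemma 3.5.** *Every $F:\mathcal T^m\to\mathbb R$ satisfies $\operatorname{Var}_\mu F\le8m\,e^{1026\Gamma}\,\mathcal V(F)$.*

Lemmas 3.2–3.5 are proved in Appendix C.

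### 3.4 Convergence to the posterior

Accounting for local moves, leaf values and the order of updates gives our first main result. The proof is in Appendix D.

**Theorem 3.6.** *For every dataset and every $m\ge1$,*
$$
t_{\rm mix}\le Cn^3m^5\log(nd)\,\exp(Cn^2/m).
$$

**Corollary 3.7.** (Polynomial mixing) *If $m=\Omega(n^2/\log n)$, then $t_{\rm mix}$ is polynomial in $n$, $m$ and $\log d$, uniformly over datasets.*

## 4 Lower bounds

Throughout this section, $\Delta=\min\{m,n^2/m\}$. A single tree can raise the marginal likelihood by a factor $e^{c\Delta}$, which pays for about $\Delta/\log n$ splits. We arrange for the data to reward these splits only when they jointly solve a covering problem.

### 4.1 Datasets from set systems

**Definition 4.1.** Fix $\eta\in(0,1/4]$. A *$k$-system* is a family of subsets of a universe of size $U$, each having at most $U/k$ elements. It is *perfect* if some $k$ members partition the universe. A subfamily of $a$ sets covering a fraction $w$ of the universe is *efficient* if $w^2>(1-\eta)a/k$.

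Since $w\le\min\{1,a/k\}$, every efficient subfamily satisfies
$$
w>1-\eta,\qquad(1-\eta)k<a\le(1+2\eta)k.\tag{2}
$$

The associated dataset has three kinds of points:

- $u$ *positive* points with label $\gamma$, divided equally among the elements of the universe;
- $u$ *negative* points with label $-\gamma$;
- $n-2u$ *neutral* points with label $0$.

Each set gives a binary *set feature* indicating its positive points. Each neutral point gives $M$ copies of its own indicator feature. These copies make set features rare under the prior.

The *main branch* of a tree is its leftmost branch, which all negative points follow. Let $a(t)$ be the number of set features on it, and call $t$ efficient if these sets form an efficient subfamily. Define
$$
\mathcal A_0=\{\max_ja(T_j)=0\},\qquad\mathcal B=\{\max_ja(T_j)=\lfloor k/2\rfloor\},\qquad\mathcal A=\{\text{no }T_j\text{ is efficient}\}.
$$
The outcome can be read from the fitted values through
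$$
S=\sigma^{-2}\sum_iy_if(x_i)=b^\top A_T\theta .
$$

**Lemma 4.2.** *There are $c_0,n_0>0$, depending on $\eta$, with the following property. Let $n\ge n_0$, and consider a $k$-system of at most $n^3$ sets with $k\ge144/\eta$ and $\max\{U,k\log n\}\le c_0\Delta$. Then one can compute $u$, $M$ and $\gamma\le1$ in polynomial time so that $d=n^{O(1)}$ and:*

*(a) $\nu(\mathcal B)\le n^{-k}\nu(\mathcal A_0)$;*

*(b) $\nu\big(\mathcal A\cap\{S\ge\frac13k\log n\}\big)\le\frac1{10}\nu(\mathcal A_0)$;*

*(c) if the system is perfect, then $\nu\big(S\ge\frac23k\log n\big)\ge\frac9{10}$.*

The lemma is proved in Appendix E, and the next two theorems in Appendix F.

### 4.2 Slow mixing

The set $\mathcal B$ is a bottleneck even when the covering problem is trivial.

**Theorem 4.3.** *If $\Delta\ge C\log n$, there is a dataset with $n^{O(1)}$ binary features on which $t_{\rm mix}\ge e^{c\Delta}$. This remains true if convergence is required only for the law of $S$.*

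Hence, for $n\le m\le cn^2/\log n$, the worst-case mixing time over datasets of this size is $\exp(\Theta(n^2/m))$.

### 4.3 Hardness for all algorithms

Call $m=m(n)$ *regular* if it is computable in time polynomial in $n$ and $m(n)\le m(n+1)\le2m(n)$.

**Theorem 4.4.** *Let $m(n)$ be regular.*

*(i) If $n^\varepsilon\le m\le n^{2-\varepsilon}$ for some $\varepsilon>0$ and all large $n$, no sampler runs in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(ii) Assume Gap-ETH. If $\Delta/\log n\to\infty$, no sampler runs in time $\operatorname{poly}(n,d)\,e^{c\Delta}$. Here $c>0$ also depends on the constants in Gap-ETH.*

**Corollary 4.5.** (Computational threshold) *Assume Gap-ETH, and let $m(n)\le n^{O(1)}$ be regular with $m/\log n\to\infty$. A polynomial-time sampler exists if $m=\Omega(n^2/\log n)$ and does not exist if $m=o(n^2/\log n)$. For $n\le m=o(n^2/\log n)$, Algorithm 1 is optimal among all samplers up to a constant factor in the exponent.*

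## 5 Conclusion

For $m\ge n$, the worst-case cost of Bayesian backfitting is $\exp(\Theta(n^2/m))$ up to polynomial factors. Under Gap-ETH, this is also the cost of the sampling problem itself. New moves, tempering or better initialization therefore cannot lower the order of the threshold $n^2/\log n$, although they may help on particular datasets.

Several questions remain. Our bounds do not match for $m\ll n$, and the lower bounds do not cover $m=O(\log n)$. The hard datasets have polynomially many features, so fewer trees may suffice in fixed dimension or on typical data. We also do not treat a prior on the noise variance.

## References

Y. Amit. Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Annals of Statistics*, 24, 1996.

A. Anshu, I. Arad, and T. Vidick. Simple proof of the detectability lemma and spectral gap amplification. *Physical Review B*, 93, 2016.

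S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.

H. Chipman, E. George, and R. McCulloch. Bayesian CART model search. *Journal of the American Statistical Association*, 93, 1998.

H. Chipman, E. George, and R. McCulloch. BART: Bayesian additive regression trees. *Annals of Applied Statistics*, 4, 2010.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

J. Hill, A. Linero, and J. Murray. Bayesian additive regression trees: A review and look forward. *Annual Review of Statistics and Its Application*, 7, 2020.

M. Jerrum, J.-B. Son, P. Tetali, and E. Vigoda. Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Annals of Applied Probability*, 14, 2004.

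J. Kim and V. Ročková. On mixing rates for Bayesian CART. arXiv:2306.00126, 2023.

P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems. In *SODA*, 2020.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

C. McCartan and M. Huang. Seeing the forest for the trees: The Gaussian process limit of BART. arXiv:2607.28844, 2026.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM Journal on Computing*, 34, 2004.

A. Nitanda. Improved particle approximation error for mean field neural networks. In *NeurIPS*, 2024.

C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

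G. Petrillo. On the Gaussian process limit of Bayesian additive regression trees. arXiv:2410.20289, 2024.

V. Ročková and S. van der Pas. Posterior concentration for Bayesian regression trees and forests. *Annals of Statistics*, 48, 2020.

O. Ronen, T. Saarinen, Y. S. Tan, J. Duncan, and B. Yu. A mixing time lower bound for a simplified version of BART. arXiv:2210.09352, 2022.

A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1, 1992.

Y. S. Tan, O. Ronen, T. Saarinen, and B. Yu. On the computational efficiency of Bayesian additive regression trees: An asymptotic analysis. arXiv:2406.19958, 2024.

A. Ustimenko, A. Beliakov, and L. Prokhorenkova. Gradient boosting performs Gaussian process inference. In *ICLR*, 2023.

## A Notation

- $n,d,m$: numbers of observations, features and trees;
- $s,t$: single trees;
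- $T,R,Y,Z$: lists of trees;
- $\pi,\bar\pi$: prior and self-consistent distributions of a tree;
- $\nu,\mu$: joint posterior and its marginal on ensembles;
- $b=y/\sigma$, $\lambda=\tau^2/\sigma^2$, $\kappa=\lambda n/m$;
- $\Sigma_t=A_tA_t^\top$: kernel matrix of a tree;
- $\Gamma,\Delta$: exponents in the upper and lower bounds.

## B Additional related work

The closest work is Tan et al. (2024). They fix a finite feature space, let $n$ grow, and study a chain that integrates out all leaf values and updates a randomly chosen tree. They prove hitting time lower bounds that grow with $n$, for example as $n^{1/2}$ for additive targets. They also prove upper bounds for three remedies, one of which is adding trees. Their constants depend on the feature space, whereas Theorem 3.6 is uniform over datasets. Kim & Ročková (2023) give polynomial upper bounds for one dyadic tree in one dimension under conditions on the signal. These papers concern particular chains and do not address the complexity of the sampling problem.

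Petrillo (2024) and McCartan & Huang (2026) study the Gaussian process obtained as $m\to\infty$. That limit does not by itself bound the mixing time at a finite $m$.

Several of our tools are adapted from earlier work. Lemma 3.5 is a multicommodity flow argument (Sinclair, 1992), and Morris & Sinclair (2004) use random orders to keep such paths near a line segment. Representations like Lemma 3.2 appear for convex mean-field models (Nitanda, 2024). Our energy also contains the concave log-determinant, which is why we need Lemma 3.4. The separation of structures from leaf values follows Jerrum et al. (2004), and the passage to deterministic sweeps adapts Anshu et al. (2016). The set system in Appendix F is an elementary reduction to maximum coverage; see Feige (1998) and Manurangsi (2020) for stronger results on that problem.

## C Distribution of trees and random paths

**Proof of Lemma 3.2.** Since $(\Sigma-\bar\Sigma)\bar r=(I+\Sigma)\bar r-b$,
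$$
B(\Sigma)=\tfrac12\bar r^\top(I+\Sigma)\bar r-\bar r^\top b+\tfrac12b^\top(I+\Sigma)^{-1}b .
$$
Therefore,
$$
\log\ell(\Sigma,b)=D(\Sigma)-B(\Sigma)+\tfrac12\bar r^\top\Sigma\bar r-\tfrac12\operatorname{tr}(\bar G\Sigma)+\text{const}.
$$
For $\Sigma=\Sigma_T$, the linear terms turn each $\pi(T_j)$ into a constant multiple of $\bar\pi(T_j)$.

The exponent in Definition 3.1 lies in $[-\kappa/2,\kappa\|b\|^2/2]$, because $\|\bar r\|\le\|b\|$ and $0\preceq\bar G\preceq I$. Thus $\bar\pi\le e^{\Gamma/2}\pi$. Finally, $D$ is the convex function $-\frac12\log\det(I+\Sigma)$ minus its tangent at $\bar\Sigma$. ∎

**Proof of Lemma 3.3.** Put
$$
r=(I+\Sigma_T)^{-1}b,\qquad\psi=\bar r-r,\qquad\zeta_j=\Sigma_{Y_j}\bar r-\Sigma_{T_j}r .
$$
Then $(\Sigma_T-\bar\Sigma)\bar r=(I+\Sigma_T)\psi$, so
$$
2B(T)=\|\psi\|^2+\sum_j\|A_{T_j}^\top\psi\|^2 .
$$
We bound $B(Z(v))$ by the minimum in (1), choosing $\theta_j=A_{T_j}^\top\psi$ when $V_j>v$ and $\theta_j=0$ otherwise. The resulting residual is
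$$
(\Sigma_{Z(v)}-\bar\Sigma)\bar r-\sum_{V_j>v}\Sigma_{T_j}\psi=\psi+\sum_{V_j\le v}\zeta_j=:\psi(v).
$$
Consequently,
$$
2B(Z(v))-2B(T)\le\|\psi(v)\|^2-\|\psi\|^2.\tag{3}
$$

We have $\sum_j\mathbb E\zeta_j=\bar\Sigma\bar r-\Sigma_Tr=(b-\bar r)-(b-r)=-\psi$. Hence $\psi(v)=(1-v)\psi+W(v)$, where
$$
W(v)=\sum_j\big(\mathbf 1_{\{V_j\le v\}}\zeta_j-v\,\mathbb E\zeta_j\big)
$$
is a sum of independent centered processes. Since $\Sigma_t^2\preceq\kappa\Sigma_t$ and $(I+\Sigma)^{-1}\Sigma(I+\Sigma)^{-1}\preceq I/4$,
$$
\sum_j\mathbb E\|\zeta_j\|^2\le2\kappa\big(\bar r^\top\bar\Sigma\bar r+r^\top\Sigma_Tr\big)\le\kappa\|b\|^2\le\Gamma .
$$
Let $\epsilon_j$ be independent random signs. Symmetrization, followed by Doob's $L^2$ inequality conditionally on $(V,Y)$, gives for every $v_1>0$
$$
\mathbb E\sup_{v\le v_1\wedge1}\|W(v)\|^2\le4\,\mathbb E\sup_{v\le v_1\wedge1}\Big\|\sum_{V_j\le v}\epsilon_j\zeta_j\Big\|^2\le16v_1\Gamma .
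$$

Set $\rho=\max\{\|\psi\|,\sqrt{512\Gamma}\}$ and $v_0=512\Gamma/\rho^2\le1$. Splitting $[0,1]$ at the points $2^iv_0$ yields
$$
\mathbb E\sup_{v\le1}\frac{\|W(v)\|^2}{(v+v_0)^2}\le\sum_{i\ge0}\frac{16\cdot2^iv_0\Gamma}{(2^{i-1}v_0)^2}=\frac{128\Gamma}{v_0}=\frac{\rho^2}4 .
$$
By Markov's inequality, with probability at least $3/4$ we have $\|W(v)\|\le(v+v_0)\rho$ for all $v$. On this event $\|\psi(v)\|\le(1+v_0)\rho$, and so
$$
\|\psi(v)\|^2\le\rho^2+3v_0\rho^2\le\|\psi\|^2+2048\Gamma .
$$
Now apply (3). ∎

**Proof of Lemma 3.4.** Adding $\Sigma_t$ to any $\Sigma\succeq0$ increases each of $\frac12\operatorname{tr}(\bar G\Sigma)$ and $\frac12\log\det(I+\Sigma)$ by an amount in $[0,\kappa/2]$. Thus, replacing one tree changes $D$ by at most $\kappa$.

Obtain $T'$ from $T$ by also redrawing the $j$-th tree with probability $v$. The exponential form of the bounded differences inequality (McDiarmid, 1989) gives
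$$
\log\mathbb Ee^{D(T)}\le\kappa+\log\mathbb Ee^{D(T')}\le\kappa+\mathbb ED(T')+m\kappa^2/8 .
$$
On the positive semidefinite cone, the second derivative of $D$ in a symmetric direction $H$ is
$$
\tfrac12\operatorname{tr}\big[((I+\Sigma)^{-1}H)^2\big]\le\tfrac12\|H\|_F^2 .
$$
The trees of $T'$ are independent and $\|\Sigma_t\|_F\le\kappa$. Taylor's formula at $\mathbb E\Sigma_{T'}=(1-v)\Sigma_Z+v\bar\Sigma$ therefore gives
$$
\mathbb ED(T')\le D\big((1-v)\Sigma_Z+v\bar\Sigma\big)+m\kappa^2/4\le D(Z)+m\kappa^2/4,
$$
where the last step uses Lemma 3.2. The error terms sum to at most $\Gamma$. ∎

**Proof of Lemma 3.5.** Let $T,T'\sim\mu$ be independent, and use the same independent pair $(Y,V)$ for both paths. Denote the event of Lemma 3.3 by $\mathcal G_T$. Given $T$ and $T'$, the event $\mathcal G_T\cap\mathcal G_{T'}$ has probability at least $1/2$. Both paths end at $Y$, so
$$
\operatorname{Var}_\mu F\le\mathbb E\big[\mathbf 1_{\mathcal G_T\cap\mathcal G_{T'}}(F(T)-F(T'))^2\big]\le4\,\mathbb E\big[\mathbf 1_{\mathcal G_T}(F(T)-F(Y))^2\big]\le4m\sum_j\mathbb E\big[\mathbf 1_{\mathcal G_T}\delta_j^2\big].\tag{4}
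$$
Here $\delta_j$ is the jump of $F(Z(v))$ at time $V_j$. It is a function of $Y_j$ and of the state $Z^j$ just before that time.

Let $\bar{\mathbb E}$ denote expectation when $T$ is instead drawn from $\bar\pi^{\otimes m}$. By Lemma 3.2 and the definition of $\mathcal G_T$,
$$
\mathbb E[\mathbf 1_{\mathcal G_T}\delta_j^2]\le e^{1024\Gamma}\bar{\mathcal Z}^{-1}\,\bar{\mathbb E}\big[e^{D(T)-B(Z^j)}\delta_j^2\big].
$$
Under this law, given $V_j=v$, the pair $(T,Z^j)$ is exchangeable and independent of $Y_j$. So $Z^j\sim\bar\pi^{\otimes m}$, and the conditional law of $T$ given $(Z^j,Y_j,V_j)$ is the one in Lemma 3.4. Applying that lemma and then Lemma 3.2, we obtain
$$
\mathbb E[\mathbf 1_{\mathcal G_T}\delta_j^2]\le e^{1025\Gamma}\sum_{R,s,t}\mu((R,s)_j)\,\bar\pi(t)\,\big(F((R,s)_j)-F((R,t)_j)\big)^2 .
$$
The function $\Sigma\mapsto b^\top(I+\Sigma)^{-1}b$ is convex, and its derivative in the direction $\Sigma_s$ is at least $-\kappa\|b\|^2$. The determinant is increasing. Hence $\mu((R,s)_j)\le e^{\Gamma/2}\omega(R)\pi(s)$. Also, $\bar\pi(t)\le e^{\Gamma/2}\pi(t)$. Summing over $j$ bounds the sum in (4) by $2e^{1026\Gamma}\mathcal V(F)$. ∎

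## D Proof of Theorem 3.6

### D.1 Local moves under the prior

**Lemma D.1.** *Let $\chi(s,t)=\min\{\pi(s)q(s,t),\pi(t)q(t,s)\}$. For every $\varphi:\mathcal T\to\mathbb R$,*
$$
\operatorname{Var}_\pi\varphi\le Cn^2\sum_{s,t}\chi(s,t)(\varphi(s)-\varphi(t))^2 .
$$

*Proof.* For a tree $t$ other than the root-only tree, let $t^-$ be obtained by pruning its last internal node in depth-first preorder. If the removed rule has prior probability $\varrho$, then
$$
q(t^-,t)\ge c\varrho/n,\qquad q(t,t^-)\ge c/n,\qquad\pi(t)\le\pi(t^-)\varrho/(1-\alpha).
$$
Thus $\chi(t,t^-)\ge c\pi(t)/n$.

Repeated pruning takes any tree to the root-only tree in fewer than $n$ steps. Generate the prior in preorder. A tree whose pruning path passes through $t$ agrees with $t$ in all decisions up to and including the last split of $t$. At that moment, at most two nodes of each depth are undecided. They all become leaves, producing $t$ itself, with probability at least $\prod_{i\ge0}(1-\alpha_i)^2$. This product is positive because $\beta>1$. So the trees whose paths pass through $t$ have total prior mass at most $C\pi(t)$.

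The Cauchy–Schwarz inequality along the paths now gives
$$
\operatorname{Var}_\pi\varphi\le Cn\sum_t\pi(t)(\varphi(t)-\varphi(t^-))^2,
$$
and the bound on $\chi(t,t^-)$ completes the proof. ∎

### D.2 Leaf values

Norms and inner products of functions are taken in $L^2(\nu)$. Let $\Pi_j$ be conditional expectation given $(T,\theta_{-j})$. The next lemma is a case of the Gaussian analysis of Amit (1996).

**Lemma D.2.** *For $h\in L^2(\nu)$ and $F=\mathbb E[h\mid T]$,*
$$
\|h-F\|^2\le(1+\kappa)\sum_j\langle h,(I-\Pi_j)h\rangle .
$$

*Proof.* Given $T$, the vector $\theta$ is Gaussian with precision $Q=I+A_T^\top A_T\succeq I$, and its diagonal blocks satisfy $Q_{jj}\preceq(1+\kappa)I$. Let $E_j$ embed the $j$-th block. After whitening, $\Pi_j$ integrates out the range of the orthogonal projector
$$
O_j=Q^{1/2}E_jQ_{jj}^{-1}E_j^\top Q^{1/2}.
$$
These projectors satisfy $\sum_jO_j\succeq Q/(1+\kappa)\succeq I/(1+\kappa)$.

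Identify the Hermite polynomials of degree $i\ge1$ with symmetric $i$-tensors. On them, $\Pi_j$ acts as $(I-O_j)^{\otimes i}\preceq(I-O_j)\otimes I^{\otimes(i-1)}$. Hence $\sum_j(I-\Pi_j)\succeq I/(1+\kappa)$ on conditionally centered functions. Averaging over $T$ gives the claim. ∎

### D.3 The full chain

Let $P_j$ be the operator of steps 1–3 of Algorithm 1. It has the form $\Pi_jP_j'\Pi_j$, where $P_j'$ is a lazy reversible kernel on $(T,\theta_{-j})$. So $P_j$ is self-adjoint and $0\preceq P_j\preceq\Pi_j$. Put $\mathcal E(h)=\sum_j\langle h,(I-P_j)h\rangle$.

For $s\ne t$, the stationary probability of a transition from $(R,s)_j$ to $(R,t)_j$ under $P_j$ is
$$
\frac{\pi(R)}{\mathcal Z}\,\mathbb E\min\big\{\pi(s)q(s,t)\ell(\Sigma_s,z),\ \pi(t)q(t,s)\ell(\Sigma_t,z)\big\},
$$
where $z=b-A_R\theta_R$ and $\theta_R\sim\mathcal N(0,I)$. Every tree satisfies $\ell(\Sigma_t,z)\ge e^{-\kappa/2}e^{-\|z\|^2/2}$. By (1), this probability is therefore at least $e^{-\kappa/2}\omega(R)\chi(s,t)$. For functions $F$ of $T$ alone, Lemmas D.1 and 3.5 give
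$$
\operatorname{Var}_\mu F\le Cn^2m\,e^{1027\Gamma}\mathcal E(F).\tag{5}
$$

Now take any $h\in L^2(\nu)$ and let $F=\mathbb E[h\mid T]$. Lemma D.2 gives $\|h-F\|^2\le(1+\kappa)\mathcal E(h)$. Hence
$$
\mathcal E(F)\le2\mathcal E(h)+2m\|h-F\|^2\le4m(1+\kappa)\mathcal E(h).
$$
Combining this with (5) and $1+\kappa\le e^\Gamma$,
$$
\operatorname{Var}_\nu h=\|h-F\|^2+\operatorname{Var}_\mu F\le Cn^2m^2e^{1028\Gamma}\mathcal E(h).\tag{6}
$$

To analyze a sweep, let $h_0$ be centered, $h_j=P_jh_{j-1}$ and $e_j=\langle h_{j-1},(I-P_j)h_{j-1}\rangle$. Since $0\preceq P_j\preceq I$,
$$
\|h_j-h_{j-1}\|^2\le e_j\le\|h_{j-1}\|^2-\|h_j\|^2 .
$$
It follows that
$$
\langle h_0,(I-P_j)h_0\rangle\le2e_j+2\|h_0-h_{j-1}\|^2\le2e_j+2(j-1)\sum_ie_i .
$$
Summing over $j$ gives $\mathcal E(h_0)\le2m^2(\|h_0\|^2-\|h_m\|^2)$. By (6), each sweep multiplies the $\chi^2$-divergence from $\nu$ by at most $1-cn^{-2}m^{-4}e^{-1028\Gamma}$.

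The initial divergence is at most $1/\mu(T^0)$. A tree has at most $n$ leaves, so $\log(1/\pi(t))\le Cn\log(nd)$. Also, $e^{-(m\kappa+\|b\|^2)/2}\le\ell(\Sigma_T,b)\le1$. Thus $\log(1/\mu(T^0))\le Cmn\log(nd)$. Total variation is at most half the square root of the $\chi^2$-divergence, and the theorem follows. ∎

## E Proof of Lemma 4.2

Throughout, $n_0$ is sufficiently large and $c_0$ sufficiently small. Note that $\log n\le m\le n^2$ and $\Delta=\min\{m,n\}^2/m\le\min\{m,n\}$.

### E.1 Parameters

Set
$$
\delta=\min\{1/4,\eta/(24\lambda)\},\qquad M=n^{\lceil5(\beta+6)/\eta\rceil}.
$$
Let $u$ be the largest multiple of $U$ not exceeding $\delta\min\{m,n\}$. Then $u\ge\frac\delta2\min\{m,n\}$, and there are at least $n/2$ neutral points. Also, $d\le2nM$.

Choose a rational $\gamma$ with $O(\log n)$ bits such that $g=\lambda\gamma^2u^2/(2m\sigma^2)$ satisfies
$$
(1+\eta/3)\,k\log M\le g\le(1+3\eta/8)\,k\log M .
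$$
Since $k\log n\le c_0\Delta$, we have $\gamma\le1$.

For $\vartheta\ge0$ and a set of ensembles $\mathcal X$, define
$$
\begin{aligned}
\Lambda_\vartheta(\mathcal X)&=\sum_{T\in\mathcal X}\pi(T)\,\mathbb E_{\theta\sim\mathcal N(0,I)}\,e^{\vartheta S-\|A_T\theta\|^2/2}\\
&=\sum_{T\in\mathcal X}\frac{\pi(T)}{\sqrt{\det(I+\Sigma_T)}}\exp\Big(\frac{\vartheta^2}2b^\top\Sigma_T(I+\Sigma_T)^{-1}b\Big).
\end{aligned}\tag{7}
$$
We omit $\mathcal X$ when it is the whole space. Then
$$
\mathbb E_\nu\big[\mathbf 1_{\mathcal X}\,e^{(\vartheta-1)S}\big]=\Lambda_\vartheta(\mathcal X)/\Lambda_1.\tag{8}
$$

### E.2 Ensembles without efficient trees

Let $J(t)$ be the number of splits on the main branch. Then $\pi(J\ge i)\le\alpha_0\cdots\alpha_{i-1}\le1/i!$.

A node of the main branch at depth less than $n/2$ contains a neutral point and all negative points. Its split therefore uses a set feature with conditional probability at most $n^3/M$. Hence, for $a\ge1$,
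$$
\pi\big(a(t)=a,\ J\le n/2\big)\le\sum_{i\ge a}\frac1{i!}\binom ia\Big(\frac{n^3}M\Big)^a\le e\Big(\frac{n^3}M\Big)^a,\qquad\pi(J>n/2)\le n^{-n/3}.\tag{9}
$$
In particular, $\pi(a(t)\ge1)\le7n^{-4}$.

Suppose the sets on the main branch of $t$ cover a fraction $w$ of the universe. The labels in its leftmost leaf sum to $-\gamma uw$. Every other leaf is a neutral point or consists of at most $u/k$ positive points, and these leaves contain $uw$ positive points in total. Thus
$$
\tfrac12b^\top\Sigma_tb\le g(w^2+w/k).
$$
Let $\vartheta\le1+\eta/24$, so that $\vartheta^2g\le(1+\eta/2)k\log M$. Put $\xi(t)=\exp(\vartheta^2b^\top\Sigma_tb/2)$. Every tree has $\xi(t)\le M^{4k}\le e^n$. If $t$ is not efficient, then $w\le a(t)/k$ and $1/k\le\eta/4$ give
$$
\log\xi(t)\le(1+\eta/2)(1-3\eta/4)\,a(t)\log M\le(1-\eta/4)\,a(t)\log M .
$$
We have $M^{\eta/4}\ge n^7$ and $e^nn^{-n/3}\le n^{-4k}$. So (9) gives, for $1\le a_0\le k$,
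$$
\mathbb E_\pi[\xi;\ t\text{ not efficient},\ a(t)\ge a_0]\le7n^{-4a_0},\qquad\mathbb E_\pi[\xi;\ t\text{ not efficient}]\le1+7n^{-4}.
$$
Each summand in (7) is at most $\prod_j\pi(T_j)\xi(T_j)$. By (2), $\mathcal B\subseteq\mathcal A$. Using $m\le n^2$, and a union bound over $j$ for $\mathcal B$, we obtain
$$
\Lambda_{1+\eta/24}(\mathcal A)\le2,\qquad\Lambda_1(\mathcal B)\le14m\,n^{-4\lfloor k/2\rfloor}\le n^{-k-1}.\tag{10}
$$

### E.3 Lower bounds on the normalizing constant

Call a list of at most $m$ trees *simple* if all its trees have $a(t)=0$ and it has at most $8m$ splits in total. A tree with $a(t)=0$ has splits only on its main branch, and $\mathbb E_\pi J\le2$. By Markov's inequality and (9), a list drawn from the prior is simple with probability at least $1/2$.

Let $o(t)$ be the number of points outside the leftmost leaf of $t$. If the leaves have sizes $n_1,n_2,\dots$, the trace of $\Sigma_t$ on the orthogonal complement of the constant vector is
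$$
\frac\lambda m\sum_ln_l(1-n_l/n)\le\frac{2\lambda}m\,o(t).
$$
Hadamard's inequality, in an orthonormal basis containing the normalized constant vector, gives
$$
\log\det(I+\Sigma_T)\le\log(1+\lambda n)+\frac{2\lambda}m\sum_jo(T_j).
$$
So $\det(I+\Sigma_T)^{-1/2}\ge2/n$ whenever $\sum_jo(T_j)\le9m$. Restricting (7) to simple ensembles yields
$$
\Lambda_1(\mathcal A_0)\ge1/n.\tag{11}
$$

Now let the system be perfect. Let $t^*$ split off the $k$ sets of a partition along its main branch and have no other splits. Then $o(t^*)=u\le m$ and
$$
\pi(t^*)\ge(1-\alpha)^{k+1}\prod_{i<k}\frac{\alpha_i}{d}\ge(n^{\beta+2}M)^{-k}.
$$
Consider $T=(t^*,R)$ with $R$ simple. For $z\in\mathbb R$, give the value $-z$ to the leftmost leaf of $t^*$, the value $0$ to its other leaves, and the value $z/(m-1)$ to each of the at most $9m$ leaves of $R$. Then $A_T\theta$ equals $z\sqrt{\lambda/m}$ on the positive points and vanishes elsewhere, while $\|\theta\|^2\le z^2(1+36/m)$. Substituting into the minimum in (1) and optimizing over $z$ gives
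$$
\tfrac12b^\top\Sigma_T(I+\Sigma_T)^{-1}b\ge\frac g{1+\lambda u/m+36/m}\ge\frac g{1+\eta/12}\ge(1+\eta/5)\,k\log M .
$$
Summing (7) over these ensembles and using $M^{\eta/5}\ge n^{\beta+6}$,
$$
\Lambda_1\ge n^{-1}\big(M^{\eta/5}n^{-\beta-2}\big)^k\ge n^k.\tag{12}
$$

### E.4 Completing the proof

Part (a) follows from (10) and (11).

For part (b), Markov's inequality with (8), (10) and (11) gives
$$
\frac{\nu(\mathcal A\cap\{S\ge\frac13k\log n\})}{\nu(\mathcal A_0)}\le n^{-\eta k/72}\,\frac{\Lambda_{1+\eta/24}(\mathcal A)}{\Lambda_1(\mathcal A_0)}\le\frac2n\le\frac1{10}.
$$

For part (c), note that $\Lambda_0\le1$. By (8) and (12), $\mathbb E_\nu e^{-S}\le n^{-k}$. Hence $\nu(S<\frac23k\log n)\le n^{-k/3}\le1/10$. ∎

## F Proofs of Theorems 4.3 and 4.4

### F.1 Slow mixing

Apply Lemma 4.2 with $\eta=1/4$, $k=\lfloor c_0\Delta/\log n\rfloor$ and the perfect system of $k$ singletons. Its hypotheses hold when $\Delta\ge C\log n$ with $C$ large.

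Start the chain from $\nu(\cdot\mid\mathcal A_0)$, which is a mixture of the initial laws of Algorithm 1. Every update preserves $\nu$, so the law of the chain is always at most $\nu/\nu(\mathcal A_0)$.

Each of the four moves changes $a(t)$ by at most one. By (2), the chain must visit $\mathcal B$ before leaving $\mathcal A$. After $i$ sweeps, parts (a) and (b) therefore give
$$
\mathbb P\big(S\ge\tfrac13k\log n\big)\le im\,n^{-k}+1/10 .
$$
By part (c), this event has posterior probability at least $9/10$. Thus, the law of $S$ can be within distance $1/4$ of its posterior law only if
$$
i\ge\frac{n^k}{2m}\ge\frac{n^{k-2}}2\ge e^{c\Delta}.\qquad∎
$$

### F.2 Hardness

Take an instance of Gap-3SAT$(\varepsilon_0,L)$ with $N$ clauses, where $N$ is large, and put $\eta=\varepsilon_0/(33L^2)$. Under either hypothesis of the theorem, $\Delta(n)/\log n\to\infty$.

Let $n$ be the least integer with $c_0\Delta(n)\ge8LN$. Regularity gives $\Delta(n)\le4\Delta(n-1)$. Hence
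$$
\Delta(n)\le32LN/c_0,\qquad\log n=o(N).\tag{13}
$$

**The set system.** For each occurrence of a variable $x$ in a clause $\varphi$, create two elements $(\varphi,x,0)$ and $(\varphi,x,1)$. Each clause and each variable defines a *group* of sets, which we call *options*.

- A clause $\varphi$ has one option for each satisfying assignment $\iota$ of its variables. It contains $(\varphi,x,\iota_x)$ for all $x\in\varphi$.
- A variable $x$ has one option for each value $\iota\in\{0,1\}$. It contains $(\varphi,x,1-\iota)$ for all $\varphi\ni x$.

Give each group private elements, contained in all its options, so that every option has size $L$. Each group receives at least one private element.

There are between $N$ and $4N$ groups. Let $l=\lceil\log n\rceil$. Add fewer than $l$ groups, each with a single option of $L$ private elements, so that the total is $kl\le8N$ for an integer $k$. The universe then has size $U=Lkl$.

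Divide the groups into $k$ blocks of $l$ groups. A set of our system is a union of one option from each group of a block. Each set has at most $U/k$ elements, and there are at most $k7^l\le n^3$ sets. Moreover, $k\to\infty$ and $k\log n\le U\le c_0\Delta$. So Lemma 4.2 applies.

**Completeness.** A satisfying assignment selects one option in each group, and these options partition the universe. The system is therefore perfect.

**Soundness.** Suppose there is an efficient subfamily. By (2), it uses at most $(1+2\eta)kl$ options and leaves at most $\eta Lkl$ elements uncovered. Because of the private elements, at most $\eta Lkl$ groups contribute no option. Consequently, at most $(L+2)\eta kl$ groups contribute more than one. Call these two kinds of groups *bad*. There are at most $3L\eta kl$ of them.

Assign each variable whose group is not bad according to its unique option, and assign the others arbitrarily. Consider a clause whose own group and whose variables' groups are not bad, and whose occurrence elements are all covered. Its option must agree with the options of its variables, so it is satisfied.

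A bad group affects at most $L$ clauses, and an uncovered element affects at most one. The number of violated clauses is thus at most
$$
(3L^2+L)\eta kl\le32L^2\eta N<\varepsilon_0N .
$$
For a negative instance, therefore, no tree is efficient and $\mathcal A$ is the whole space.

**The test.** Run the sampler on the dataset, and accept if $\sigma^{-2}\sum_iy_i\hat f_i\ge\frac12k\log n$. With probability at least $3/4$, this statistic is within $\sigma^{-2}$ of a posterior draw of $S$. By parts (b) and (c) of Lemma 4.2, we accept satisfiable instances with probability at least $0.65$ and negative instances with probability at most $0.35$. A constant number of repetitions gives a bounded-error algorithm.

The construction takes time polynomial in $n$. In case (i), $\Delta\ge n^\varepsilon$, so (13) makes $n$ polynomial in $N$. A polynomial-time sampler would then give $\mathrm{NP}\subseteq\mathrm{BPP}$. In case (ii), (13) bounds the total running time by $2^{o(N)}\exp(32cLN/c_0)$, which contradicts Gap-ETH for small enough $c$. ∎
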